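# A Fifth Condition for Strong Minima of Scalar Subanalytic Problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strengthened conditions of Legendre, Jacobi and Weierstrass along an extremal do not imply a strong minimum. We determine what is missing for problems with one unknown function, fixed or free end-points, and a $C^3$ globally subanalytic Lagrangian. No convexity, coercivity or bound on the velocities is assumed. At a strong minimum with growth in the sense of Hestenes, a strengthened Weierstrass inequality can fail near only finitely many points of the extremal. Each of these, other than a fixed end-point, adds to the Jacobi equation a point interaction whose strength is given by a quadrature. The resulting conditions are necessary and sufficient for such a minimum, provided that no exceptional point is a fixed end-point. For polynomial Lagrangians with three unknown functions, we show that no algorithmic criterion exists.

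**Keywords:** calculus of variations; strong minima; Weierstrass condition; Jacobi equation; point interactions; subanalytic functions

**MSC:** 49K05; 49K15; 32B20

## 1. Introduction

In [1], Sánchez Licea uses the indirect method of Hestenes [2] to obtain sufficient conditions for strong minima in optimal control. The simplest instance of his problem is to minimize

$$J(x):=\ell(x(t_0),x(t_1))+\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt$$

over real Lipschitz functions. When the reference arc is zero, the growth of the cost is measured by

$$D(x):=V(x(t_0))+\int_{t_0}^{t_1}V(\dot x)\,dt,\qquad V(v):=(1+v^2)^{1/2}-1 .$$

The competing velocities may be arbitrarily large. They are controlled by hypothesis (v) of [1, Theorem 1], which imposes a pointwise and an integral Weierstrass inequality on all nearby arcs. The pointwise inequality is not necessary, and the integral one can be as hard to verify as the conclusion. We ask what should replace them.

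The question goes back to Bolza. He showed in [3] that the conditions of Euler, Legendre, Jacobi and Weierstrass, imposed along the extremal in strengthened form, are not sufficient. He then found a fifth necessary condition [4], and Hahn [5] showed that the five together are still not sufficient.

The later theories that we know keep large velocities under control by hypothesis. In [2], the Weierstrass inequality is assumed in a neighborhood of the extremal; in [6,7], quadratic conditions are matched for bounded competing controls; in [8], multiple integrals are treated under growth and coercivity assumptions. Further necessary conditions for strong minima are given in [9], and jumps of the Jacobi curve caused by switchings of the reference control are studied in [10].

The main novelty of this paper is that, even along a smooth extremal, strong minimality is governed by a form different from the second variation, namely

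$$\tfrac12J''(y)-\sum_\tau\big\{\kappa^+(\tau)\,y_+(\tau)^2+\kappa^-(\tau)\,y_-(\tau)^2\big\}.$$

The sum is finite. Its coefficients measure what an arc gains by crossing thin cusps at very high speed, and they are computed from $L$ by a pointwise minimization followed by an integration. The new term resembles the "strange term" of homogenization [11].

The setting is narrower than that of [1]. There is one unknown function, there are no side constraints, and $L$ is $C^3$ and globally subanalytic. The characterization concerns minima with growth $\theta D$, $\theta>0$, and it requires that no exceptional point be a fixed end-point. Example 2 shows that this proviso cannot be dropped. For plain strong minima we obtain the corresponding nonstrict necessary conditions.

Section 2 states the main result. Section 3 gives its conjugate point form and two examples. Section 4 states three auxiliary lemmas, Section 5 proves the theorem, and Section 6 proves the lemmas. Appendix A shows that no algorithmic criterion exists for three unknown functions. The case of two is not treated.

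## 2. A Scalar Problem of Bolza and the Main Result

Let $T:=[t_0,t_1]$ and $\ell\in C^2(\mathbf R^2)$. Let $L:T\times[-\bar x,\bar x]\times\mathbf R\to\mathbf R$ be $C^3$ and subanalytic. Throughout, *subanalytic* means globally subanalytic [12]. Each end-point $t_i$ is either *fixed*, in which case $x(t_i)=0$ is required, or *free*. An *arc* is a Lipschitz function $x:T\to[-\bar x,\bar x]$ satisfying these requirements, and $\|x\|:=\max|x(t)|$.

We assume that the zero arc satisfies the Euler equation, and the transversality condition at each free end-point. By translation, this covers every analytic extremal of a Lagrangian that is polynomial in the velocity with analytic coefficients.

We use the following definitions.

- For $\theta\ge0$, condition $(G_\theta)$ means that $J(x)\ge J(0)+\theta D(x)$ for all arcs with $\|x\|$ sufficiently small. Thus $(G_0)$ says that zero is a strong minimum.

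- $\mathcal Y$ is the space of $y\in H^1(T)$ that vanish at the fixed end-points, and $y_\pm:=\max\{\pm y,0\}$. The second variation of $J$ at zero is $J''$, and $R(t):=L_{vv}(t,0,0)$.

- The excess function and its modification by a real number $c$ are
$$E(t,x,v):=L(t,x,v)-L(t,x,0)-L_v(t,x,0)v,\qquad F_c:=E-cV(v).$$

- $B_c$ is the open set of all $(t,x)$ such that $F_c(t,x,v)<0$ for some $v$. The *exceptional set* is
$$Z_c:=\{\tau\in T\mid(\tau,0)\in\overline{B_c}\}.$$
It increases with $c$.

- The *deficit in the direction* $\sigma\in\mathbf R$ is
$$q_c(t,x,\sigma):=\inf\{q\ge0\mid F_c(t,x,v)+q(1-\sigma v)\ge0\text{ for all }v\}\in[0,\infty].\tag{1}$$
It is subanalytic and lower semicontinuous, and it vanishes outside $B_c$. The infimum is attained when finite.

- A *curve at* $\tau$ is the germ, as $x\to0^+$, of a subanalytic function $t=\phi(x)\in T$ tending to $\tau$. A *frame* is a nonempty finite set $\Phi$ of such curves. Given $(t,x)$, let $\phi\in\Phi$ be the curve for which $\phi(x)$ is nearest to $t$, the left one in case of a tie. Set
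$$d_\Phi(t,x):=|t-\phi(x)|,\qquad\sigma_\Phi(t,x):=\phi'(x),\qquad q_c^\Phi(t,x):=q_c(t,x,\phi'(x)).$$

- Let $Z_c$ be finite and $\tau\in Z_c$. Let $I_\tau$ be a small compact interval that is a neighborhood of $\tau$ in $T$ and contains no other point of $Z_c$. A frame is *adapted* if, for some $C$ and all small $x$,
$$q_c^\Phi(t,x)\,d_\Phi(t,x)\le Cx^2\qquad(t\in I_\tau,\ d_\Phi(t,x)>0).\tag{2}$$
The corresponding *strength* is
$$\kappa_c^+(\tau):=\lim_{x\to0^+}\frac1{x^2}\int_{I_\tau}q_c^\Phi(t,x)\,dt.\tag{3}$$
The limit exists in $[0,\infty]$ by (F4) below. Germs as $x\to0^-$ define $\kappa_c^-(\tau)$ in the same way.

- With the sum taken over the points of $Z_c$ that are not fixed end-points,
$$\mathcal Q_c(y):=\tfrac12J''(y)-\sum_\tau\big\{\kappa_c^+(\tau)y_+(\tau)^2+\kappa_c^-(\tau)y_-(\tau)^2\big\}.\tag{4}$$

**Theorem 1.** *Under the assumptions of this section, the following holds.*

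**(a)** *Suppose that $(G_\theta)$ holds with $\theta\ge0$, and let $c<\theta$. Then:*

*(i) $Z_c$ is finite.*

*(ii) At every $\tau\in Z_c$ that is not a fixed end-point, adapted frames exist on both sides. The strengths are finite and independent of the adapted frames chosen.*

*(iii) For all $y\in\mathcal Y$,*
$$\mathcal Q_c(y)\ge\frac\theta2\Big\{y(t_0)^2+\int_T\dot y^2dt\Big\}.$$

**(b)** *Suppose that, for some $c>0$, the set $Z_c$ is finite and contains no fixed end-point, each of its points has adapted frames of finite strength on both sides, and $\mathcal Q_c(y)>0$ for all nonzero $y\in\mathcal Y$. Then $(G_\theta)$ holds for some $\theta>0$.*

*Consequently, if $Z_{c_0}$ contains no fixed end-point for some $c_0>0$, the hypothesis of (b) is necessary and sufficient for $(G_\theta)$ to hold with some $\theta>0$.*

The proviso is void when both end-points are free. The proof of (ii) also shows how to find a frame. One starts with the constant curve, adds the curves along which a deficit changes its monotonicity in $t$, and repeats this finitely many times.

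## 3. The Fixed End-Point Problem

In this section both end-points are fixed. Then
$$J''(y)=\int_T(R\dot y^2+Py^2)\,dt,\qquad P(t):=(L_{xx}-L_{txv})(t,0,0).$$

**Corollary 1.** *Suppose that $Z_{c_0}$ contains neither end-point for some $c_0>0$. Then $(G_\theta)$ holds for some $\theta>0$ if and only if the following conditions hold for some $c\in(0,c_0]$.*

*(i) $Z_c$ is finite, and each of its points has adapted frames of finite strength on both sides.*

*(ii) For each sign, the continuous solution of*
$$\frac d{dt}(R\dot z)=Pz\ \text{ off }Z_c,\qquad R(\tau)\{\dot z(\tau+)-\dot z(\tau-)\}=-2\kappa_c^\pm(\tau)z(\tau)\quad(\tau\in Z_c),$$
*with $z(t_0)=0$ and $\dot z(t_0)=1$, has no zero in $(t_0,t_1]$.*

**Proof.** Finiteness of $Z_c$ gives $R\ge c$. Put
$$\mathcal Q^\pm(y):=\tfrac12J''(y)-\sum_\tau\kappa_c^\pm(\tau)y(\tau)^2 .$$
Then $\mathcal Q_c(y)=\mathcal Q^+(y_+)+\mathcal Q^-(y_-)$ and $\mathcal Q^\pm(|y|)=\mathcal Q^\pm(y)$. Hence $\mathcal Q_c$ is positive exactly when both $\mathcal Q^\pm$ are.

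If $z$ has a zero in $(t_0,t_1]$, cutting it off there gives a nonzero $y$ with $\mathcal Q^\pm(y)=0$. Otherwise a nearby solution $\tilde z$ is positive on $T$, and integration by parts gives
$$2\mathcal Q^\pm(y)=\int_TR\tilde z^2\Big\{\frac d{dt}\frac y{\tilde z}\Big\}^2dt .$$
Now apply Theorem 1. ∎

**Example 1.** Let $T=[-b,b]$, $\lambda>0$, $\mu\in\mathbf R$, and

$$L=v^2(1-x^4v)^2+\big\{(t-\tfrac15\mu x^5)^2-\lambda x^{12}\big\}v^4 .$$

Here $E=L$, $L(t,0,v)=v^2+t^2v^4$ and $\frac12J''(y)=\int\dot y^2$. All the strengthened classical conditions therefore hold along the zero arc, for every $b$. The pointwise hypothesis (v)(a) of [1] fails.

Take $|c|<\min\{1,\lambda\}$ and the frame consisting of $\phi(x)=\mu x^5/5$. Put $t=\phi(x)+x^6s$, $v=u/x^4$ and $q=p/x^4$. Then

$$x^4\{F_c+q(1-\phi'v)\}=x^{-4}u^2(1-u)^2+(s^2-\lambda)u^4-cx^4V(v)+p(1-\mu u).$$

Since $V(v)\le v^2/2$, this is nonnegative for small $|u|$. For bounded $p$, the first term dominates all negative terms when $u$ stays away from $0$ and $1$. Thus, as $x\to0$, the sign is decided at $u=1$, where $x^4V(v)\to1$. In particular, $s$ is bounded on $B_c$ for small $x$, and $Z_c=\{0\}$.

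If $\mu<1$, then $x^4q_c^\Phi\to(\lambda+c-s^2)_+/(1-\mu)$ uniformly. The frame is adapted, and
$$\kappa_c^\pm(0)=\frac{4(\lambda+c)^{3/2}}{3(1-\mu)} .$$
If $\mu\ge1$, the choice $u=1$ gives $q_c^\Phi=\infty$ for small $|s|$. By Lemma 5 below, this is impossible at a strong minimum when $c<0$.

The sharp inequality $\int\dot y^2\ge2y(0)^2/b$ now shows that $(G_\theta)$ holds for some $\theta>0$ if and only if
$$2b\lambda^{3/2}<3(1-\mu).$$
Under the opposite strict inequality, zero is not a strong minimum.

For $\mu<1$ and large $b$, every sufficiently short subarc is a strict strong minimum and there is no classical conjugate point. Nevertheless, the whole arc is not a strong minimum.

**Example 2.** Let $T=[0,1]$ and $L=v^2-\lambda xv^3+tv^4$ with $0<\lambda\le\frac12$, a Lagrangian of Bolza's type. The inequalities of Hölder and Hardy give $\int|x||\dot x|^3\le2\int t\dot x^4$. Hence $J(x)\ge\int\dot x^2$ for every arc.

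On the other hand, along $x=\epsilon+vt$, $0\le t\le\lambda\epsilon/v$, the integral of $F_c$ tends to $-\infty$ as $v\to\infty$. By Lemma 3 below, the point $0$ cannot have adapted frames of finite strength. Thus Theorem 1(a)(ii) does not extend to fixed end-points.

## 4. Auxiliary Results

By reflection, it suffices to discuss $x>0$. Inequalities between germs are understood for small $x$. We use the following facts, of which the first two can be found in [12].

**(F1)** Sets defined from subanalytic sets by first-order formulas are subanalytic, and a subanalytic family of nonempty sets has a subanalytic selection. A subanalytic subset of $\mathbf R$ is a finite union of points and intervals. A finite subanalytic germ $h(x)$ has a convergent Puiseux expansion, so $xh'=O(|h|)$. Subanalytic functions of one variable grow at most polynomially at infinity.

**(F2)** Subanalytic sets and functions admit $C^1$ cell decompositions. In particular, for a subanalytic $f(t,x)\in[0,\infty]$, there are finitely many germs $t=\gamma(x)$ between which $f$ is either infinite, or $C^1$ and monotone in $t$. In a subanalytic family of functions of one variable, the number of intervals of monotonicity is bounded.

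**(F3)** Let $u,w\ge0$ be subanalytic on a subanalytic set $A\subset T\times(0,\bar x)$, with $w$ finite. If $u=O(w)$ along every subanalytic germ $t=\psi(x)$ in $A$, then $u\le Cw$ on $A$ for small $x$. Otherwise, (F1) would select a germ along which $u/w\to\infty$.

**(F4)** The integral in $t$ of a nonnegative subanalytic function is finite on a subanalytic set of parameters. There it is a polynomial in subanalytic functions and their logarithms [13]. Hence limits such as (3) exist.

The first lemma changes the direction $\sigma$ at the price of a decrease in $c$.

**Lemma 1.** *Let $\delta:=c'-c>0$, $q_{c'}(t,x,\sigma)\le Q<\infty$ and $r:=Q|\sigma-\sigma_1|$. If $r\max\{1,|\sigma_1|\}\le\delta/4$, then*
$$q_c(t,x,\sigma_1)\le Q+4r^2/\delta .$$

Let $\Phi$ be a frame at $\tau$, let $I\ni\tau$ be a compact interval, and write $d=d_\Phi$ and $\sigma=\sigma_\Phi$. A *density* is a finite subanalytic function $g(t,x)\ge0$ such that $gd\le Cx^2$ for $t\in I$ and small $x>0$. The next lemma says that the form $g\,(dt-\sigma\,dx)$ is nearly exact.

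**Lemma 2.** *Let $g$ be a density. There are $a,C>0$ and nonnegative functions $g_M\le g$ $(M\ge0)$ on $I\times(0,a)$ with the following properties.*

*(i) The functions $g_M$ and $\sigma g_M$ are continuous in $(M,t,x)$, and $g_0=0$. As $M\to\infty$, $g_M$ increases to $g$ off finitely many graphs $t=\gamma(x)$.*

*(ii) Set*
$$m_M(t,x):=\int_{\min I}^tg_M(s,x)\,ds,\quad k_M(x):=\int_Ig_M\,dt,\quad e_M(x):=C\,\frac{k_M(x)+x^2}{x}.$$
*Then $k_M$ is locally Lipschitz and $|k_M'|\le e_M$. For every Lipschitz $x:[s_0,s_1]\subset I\to(0,a)$,*
$$\Big|\big[m_M(t,x(t))\big]_{s_0}^{s_1}-\int_{s_0}^{s_1}g_M\,(1-\sigma\dot x)\,dt\Big|\le\int_{s_0}^{s_1}e_M(x)|\dot x|\,dt.\tag{5}$$

**Lemma 3.** *Suppose that $\tau$ has adapted frames of finite strengths $\kappa^\pm$. There is $C$ such that, for each $\eta>0$, all Lipschitz functions $x$ of sufficiently small norm on intervals $[s_0,s_1]\subset I_\tau$ satisfy*
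$$\int_{s_0}^{s_1}F_c\,dt\ge-(\kappa^++\eta)x_+(s_1)^2-(\kappa^-+\eta)x_-(s_1)^2-C\int_{s_0}^{s_1}|x||\dot x|\,dt.\tag{6}$$

## 5. Proof of Theorem 1

Put $H(t,x):=\int_0^xL_v(t,\xi,0)\,d\xi$, so that $L_v(t,x,0)\dot x=\frac d{dt}H-H_t$. Taylor's formula and the stationarity of the zero arc give

$$J(x)-J(0)=K(x)+\int_TE\,dt+o(\|x\|^2),\qquad\tfrac12J''(y)=K(y)+\tfrac12\int_TR\dot y^2dt.\tag{7}$$

Here $K$ is a quadratic form that is continuous in the uniform norm. Since $v^2=V(2+V)$, we also have

$$\int_A|\dot x|\,dt\le\Big(2|A|\int_AV(\dot x)\,dt\Big)^{1/2}+\int_AV(\dot x)\,dt.\tag{8}$$

In Lemmas 4–7 we assume $(G_\theta)$ and $c<\theta$. The point $\tau$ is not a fixed end-point. The compact interval $I$ is a neighborhood of $\tau$ in $T$ and contains no fixed end-point.

A Lipschitz function on $[s_0,s_1]\subset I$ extends to an arc that is constant towards a free end-point and affine towards a fixed one. Applying $(G_\theta)$ and (7) to this arc, we find $C_0>0$ such that, for small $\epsilon$,

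$$\int_{s_0}^{s_1}F_\theta\,dt\ge-C_0\epsilon^2\qquad\text{whenever }|x|\le2\epsilon.\tag{9}$$

**Lemma 4.** *Let $g\le q_c^\Phi$ be a density such that the support of $g(\cdot,x)$ shrinks to $\tau$ as $x\to0$. Let $0<\lambda<\lim x^{-2}\int_Ig\,dt$. Then there are intervals $I_\epsilon$ shrinking to $\tau$, and polygons $x_\epsilon$ on $I_\epsilon$ starting at height $\epsilon$, such that*
$$\int_{I_\epsilon}|\dot x_\epsilon|\,dt=o(\epsilon),\qquad\int_{I_\epsilon}F_c\,dt\le-\lambda\epsilon^2+o(\epsilon^2).$$
*In particular, $\lambda\le C_0$.*

**Proof.** Multiplying $g$ by a constant slightly less than one, we may assume that $g<q_c^\Phi$ wherever $g>0$. Let $I_\epsilon$ contain the supports of $g(\cdot,x)$ for $x\le2\epsilon$. Choose $M$ with $k_M(\epsilon)=\lambda\epsilon^2$. Lemma 2 and Gronwall's inequality give $e_M\le C\epsilon$ on $[\epsilon/2,2\epsilon]$, with $C$ independent of $\epsilon$.

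At every point of the rectangle $\Omega:=I_\epsilon\times[\epsilon/2,2\epsilon]$, some $v$ satisfies
$$F_c(t,x,v)+g_M(t,x)\big(1-\sigma(t,x)v\big)<\epsilon^3 .$$
Indeed, take $v=0$ if $g_M=0$, and use (1) otherwise. The left side is continuous in $(t,x)$. By compactness, finitely many velocities suffice, and a suitable one can always be followed for a fixed positive time or until $\Omega$ is left.

Start on the left side of $\Omega$ at height $\epsilon$ and concatenate these segments. We obtain a polygon $x_\epsilon$ that ends on one of the other three sides. Since $m_M$ vanishes at its first point, (5) gives

$$\int F_c\,dt\le-m_M(\text{last point})+C\epsilon\int|\dot x_\epsilon|\,dt+\epsilon^3.\tag{10}$$

Let $W:=\int V(\dot x_\epsilon)\,dt$. As $m_M\ge0$ and $F_c=F_\theta+(\theta-c)V$, inequalities (8)–(10) yield
$$(\theta-c)W\le C_0\epsilon^2+C\epsilon\big\{(2|I_\epsilon|W)^{1/2}+W\big\}+\epsilon^3 .$$
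Hence $W=O(\epsilon^2)$, and (8) gives $\int|\dot x_\epsilon|=o(\epsilon)$. The polygon therefore ends on the right side of $\Omega$, where
$$m_M=k_M(\epsilon+o(\epsilon))=\lambda\epsilon^2+o(\epsilon^2).$$
Now (10) gives the required estimate, and (9) gives $\lambda\le C_0$. ∎

**Lemma 5.** *Let $\psi$ and $\tilde\psi$ be distinct curves at $\tau$, and put $w:=|\psi-\tilde\psi|$. Some curve $\chi$ strictly between them satisfies*
$$q_c(\chi(x),x,\psi'(x))\le(C_0+1)x^2/w .$$

**Proof.** Otherwise, by (F1), the opposite inequality holds on the whole open strip between the curves for small $x$. Take $\Phi=\{\psi\}$, and let $g$ equal $(C_0+1)x^2/w$ on the strip and zero elsewhere. Lemma 4 then applies with $\lambda=C_0+\frac12$, a contradiction. ∎

**Lemma 6.** *The set $Z_c$ is finite.*

**Proof.** Otherwise $Z_c$ contains an interval. Take a cell decomposition over the $t$-axis that is compatible with $B_c$ and $\{x=0\}$. Since $B_c$ is open, it contains a band adjacent to that interval. After a reflection, it contains a rectangle $(s_0,s_1)\times(0,a)$.

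Legendre's necessary condition for $J-\theta D$ gives $R\ge\theta>c$. Thus $F_c\ge0$ for $|x|,|v|\le v_0$, with some $v_0>0$. For $c<c'<\theta$ and small $x$, it follows that
$$q_{c'}(t,x,0)=\sup_v(-F_{c'})\ge(c'-c)V(v_0)$$
on the rectangle. This contradicts Lemma 5, applied with $c'$, $\psi\equiv\tau\in(s_0,s_1)$ and $\tilde\psi=\tau+x$. ∎

**Lemma 7.** *If $\tau\in Z_c$, there is an adapted frame at $\tau$.*

**Proof.** Fix $c<c_1<c_2<c_3<\theta$. By Lemma 6 and (F1), there is a rational $\alpha\in(0,1)$ such that $|t-\tau|<x^\alpha$ on $B_c$ for $t\in I_\tau$ and small $x>0$. Put $\beta:=\alpha/2$. Let $\mathcal C$ be the set of curves with $|\psi-\tau|\le x^\alpha$. They satisfy $\psi'=O(x^{\alpha-1})$.

*Step 1: changing the direction.* Let $\phi,\psi,\chi\in\mathcal C$. Let $w=O(x^\alpha)$ be a positive germ with $|\phi-\psi|\le x^{-\beta}w$. For $c''<c'$, we have

$$q_{c'}(\chi,x,\psi')=O(x^2/w)\quad\Longrightarrow\quad q_{c''}(\chi,x,\phi')=O(x^2/w).\tag{11}$$

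Indeed, in Lemma 1, (F1) gives $r=O(x^{1-\beta})$. Therefore $r\max\{1,|\phi'|\}=O(x^\beta)$ and $r^2=O(x^{2-\alpha})=O(x^2/w)$.

*Step 2: one refinement.* For $\phi\in\mathcal C$, choose a finite set $\Gamma(\phi)\subset\mathcal C$ such that $t\mapsto q_{c_2}(t,x,\phi'(x))$ is monotone between consecutive members. Include in it $\phi$ and the least and greatest elements of $\mathcal C$. Let $\psi\in\mathcal C$ and $w:=\operatorname{dist}(\psi,\Gamma(\phi))>0$. We claim that

$$|\psi-\phi|\le x^{-\beta}w\quad\Longrightarrow\quad q_{c_1}(\psi,x,\psi')=O(x^2/w).\tag{12}$$

Lemma 5 gives curves $\psi-w<\chi_-<\psi<\chi_+<\psi+w$ with $q_{c_3}(\chi_\pm,x,\psi')=O(x^2/w)$. By (11), the same bound holds for $q_{c_2}(\chi_\pm,x,\phi')$. By monotonicity it holds for $q_{c_2}(\psi,x,\phi')$. A second use of (11) proves (12).

*Step 3: termination.* Define
$$\Phi_0:=\{\tau\},\qquad\Phi_{j+1}:=\bigcup_{\phi\in\Phi_j}\Gamma(\phi).$$
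Choose an integer $A\ge1$ such that $x^A=o(|\gamma'|)$ for every nonconstant $\gamma\in\Phi_1$. By (F1), there is an integer $B\ge1$ such that $F_{c_1}(t,x,v)\le x^{-B}$ for $|v|\le2x^{-A}$ and small $x$. Choose $N$ with $N\beta\ge B+2$.

Let $\psi\in\mathcal C\setminus\Phi_N$ and $d_j:=\operatorname{dist}(\psi,\Phi_j)$. We show that

$$q_{c_1}(\psi,x,\psi')=O(x^2/d_N).\tag{13}$$

If $d_{j+1}\ge x^\beta d_j$ for some $j<N$, this follows from (12), with $\phi$ the member of $\Phi_j$ nearest to $\psi$.

Otherwise $d_N\le x^{N\beta}$ and $d_1=o(d_0)$. The latter means that $\psi-\tau\sim\gamma-\tau$ for a nonconstant $\gamma\in\Phi_1$, so $|\psi'|\ge x^A$. Taking $v=2/\psi'$ in (1), we see that $q_{c_1}(t,x,\psi')$ is either infinite or at most $x^{-B}$.

By lower semicontinuity, the set of $t$ where it is infinite is therefore open. If that set contained $\psi(x)$ for small $x$, it would contain a strip of positive subanalytic width along $\psi$. This contradicts Lemma 5. Hence
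$$q_{c_1}(\psi,x,\psi')\le x^{-B}\le x^2/d_N,$$
and (13) follows.

Finally, apply (11) with $w=d_N$ and the nearest member of $\Phi_N$. This gives (2) for $\Phi=\Phi_N$ along every $\psi\in\mathcal C\setminus\Phi_N$. Along germs in $I_\tau$ outside $\mathcal C$, the deficit $q_c$ vanishes. By (F3), the frame $\Phi_N$ is adapted. ∎

**Proof of (a).** Assertion (i) is Lemma 6, and adapted frames exist by Lemma 7. For any adapted frame, apply Lemma 4 to $g=q_c^\Phi$, redefined as zero where $d_\Phi=0$. This gives $\kappa_c^\pm\le C_0$. Inserting the resulting polygons into (6), written for a second adapted frame, shows that the first strength is at most the second. By symmetry they agree, which proves (ii).

By density, it suffices to prove (iii) for Lipschitz $y$ that are constant near each $\tau$ occurring in (4). Consider such a point with $y(\tau)\ne0$ and with positive strength on the side of $y(\tau)$. Choose a positive $\lambda_\tau$ smaller than that strength. At the other points put $\lambda_\tau=0$.

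Where $\lambda_\tau>0$, replace $\epsilon y$ by the polygon of Lemma 4 that starts at height $\epsilon y(\tau)$. Unless $\tau=t_1$, remove its final error $o(\epsilon)$ affinely over an interval of fixed length. The resulting arc $x$ satisfies $x/\epsilon\to y$ uniformly. Since $F_\theta\le F_c$, condition $(G_\theta)$ and (7) give

$$0\le K(y)-\frac\theta2y(t_0)^2+\frac12\int_T(R-\theta)\dot y^2dt-\sum_\tau\lambda_\tau y(\tau)^2 .$$

Letting the $\lambda_\tau$ increase to the strengths proves (iii). ∎

**Proof of (b).** We use the compactness argument of [1,2], with Lemma 3 in place of the Weierstrass hypotheses. If the conclusion fails, there are arcs $x_n$ such that
$$0<\epsilon_n:=\|x_n\|\to0,\qquad J(x_n)-J(0)<D(x_n)/n .$$

Outside any neighborhood of $Z_c$, we have $F_c\ge0$ along $x_n$ for large $n$. Together with Lemma 3, this gives
$$\int_TE\,dt\ge c\int_TV(\dot x_n)\,dt-C\epsilon_n^2-C\epsilon_n\int_T|\dot x_n|\,dt .$$
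By (7) and (8), $\int_TV(\dot x_n)\,dt=O(\epsilon_n^2)$. Hence $\limsup\epsilon_n^{-2}\{J(x_n)-J(0)\}\le0$.

Put $y_n:=x_n/\epsilon_n$ and $A_n:=\{|\dot x_n|\le\epsilon_n^{1/2}\}$. Then $|T\setminus A_n|=O(\epsilon_n)$, so $\int_{T\setminus A_n}|\dot y_n|\to0$ by (8). Moreover, $\dot y_n1_{A_n}$ is bounded in $L^2$. Along a subsequence, $y_n\to y\in\mathcal Y$ uniformly and $\dot y_n1_{A_n}\rightharpoonup\dot y$ in $L^2$. In particular, $\|y\|=1$.

Let $U\subset T$ be the closed $\rho$-neighborhood of $Z_c$, with $\rho$ small. On $A_n$ we have $E=(\frac12R+o(1))\dot x_n^2$, where $R\ge c$. Off $U$ we have $E\ge0$ for large $n$. Therefore
$$\liminf\epsilon_n^{-2}\int_{T\setminus U}E\,dt\ge\frac12\int_{T\setminus U}R\dot y^2dt .$$
Let $s_\tau$ be the right end of the component of $U$ containing $\tau$. By (6), (8) and $E\ge F_c$,
$$\liminf\epsilon_n^{-2}\int_UE\,dt\ge-\sum_\tau\big\{\kappa_c^+(\tau)y_+(s_\tau)^2+\kappa_c^-(\tau)y_-(s_\tau)^2\big\}-C\rho^{1/2}.$$
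Using (7) and letting $\rho\to0$, we obtain $\mathcal Q_c(y)\le0$, a contradiction. ∎

**Remark 1.** What remains at an exceptional fixed end-point, say $t_0$, is purely local. Suppose that zero has growth $\theta'>0$ for the fixed end-point problem on some short interval $[t_0,t']$, which is clearly necessary. For $s$ near $t_0$, extending $x|_{[t_0,s]}$ affinely to zero at $t'$ gives
$$\int_{t_0}^sF_{\theta'}\,dt\ge-Cx(s)^2-C(s-t_0)\|x\|^2 .$$
This replaces (6) in the proof of (b), and it contributes nothing in the limit because $y(t_0)=0$. We have no explicit test for this local property.

## 6. Proof of Lemmas 1–3

**Proof of Lemma 1.** Put $q:=q_{c'}(t,x,\sigma)$, $s:=4r^2/\delta$ and $p:=(q+s)\sigma_1-q\sigma$. Then $|p|\le r+s|\sigma_1|\le2r\le\delta$. For every $v$,
$$F_c+(q+s)(1-\sigma_1v)=\{F_{c'}+q(1-\sigma v)\}+\{\delta V(v)-pv+s\}.$$
The first bracket is nonnegative. So is the second, because
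$$\delta V(v)-pv\ge(\delta^2-p^2)^{1/2}-\delta\ge-p^2/\delta\ge-s.\qquad∎$$

**Proof of Lemma 2.** Choose a finite set $\Gamma$ of germs off whose graphs $g$ is $C^1$. Include the members of $\Phi$, the midpoints of consecutive members, and the ends of $I$. Define
$$\rho(t,x):=\min_{\gamma\in\Gamma}|t-\gamma(x)|,\qquad g_M:=\min\{g,M\rho\}.$$
Property (i) is immediate.

For $f=g$ and $f=\rho$, we claim that

$$x|f_x+\sigma f_t|\le C(f+d|f_t|)\tag{14}$$

for small $x$, wherever $f$ is $C^1$. Along a germ $t=\psi(x)$ of such points, with nearest curve $\phi\in\Phi$,
$$f_x+\sigma f_t=\frac d{dx}f(\psi(x),x)-(\psi-\phi)'f_t .$$
Thus (14) holds along each germ by (F1), and uniformly by (F3). It then holds almost everywhere for $f=g_M$, with the same constant.

The function $t\mapsto dg_M$ is continuous and bounded by $Cx^2$. By (F2), its number of intervals of monotonicity is bounded independently of $(x,M)$. Since $|d_t|\le1$,
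$$\int_Id\,|\partial_tg_M|\,dt\le\int_I|\partial_t(dg_M)|\,dt+k_M\le Cx^2+k_M .$$
Together with (14), this gives $\int_I|\partial_xg_M+\sigma\partial_tg_M|\,dt\le e_M(x)$.

Being continuous and subanalytic, $g_M$ is absolutely continuous on segments. The integral $\int_I|\partial_tg_M|\,dt$ is bounded for fixed $M$, so $\int_I|\partial_xg_M|\,dt$ is locally bounded. By Fubini's theorem, $m_M$ is locally Lipschitz and may be differentiated under the integral sign.

Between consecutive graphs $\sigma$ is constant in $t$, and on the graphs $g_M=0$. Hence, almost everywhere,
$$|\partial_xm_M+\sigma g_M|=\Big|\int_{\min I}^t(\partial_xg_M+\sigma\partial_tg_M)\,ds\Big|\le e_M .$$
At $t=\max I$ this reads $|k_M'|\le e_M$. The functions $\partial_tm_M=g_M$, $\sigma g_M$ and $e_M$ are continuous. We may therefore mollify $m_M$, integrate along the arc and pass to the limit, which gives (5). ∎

**Proof of Lemma 3.** On each side of the axis, apply Lemma 2 to $g=q_c^\Phi$, redefined as zero where $d=0$. Put $m:=\lim m_M$ and $m(t,0):=0$. For small $x$,
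$$0\le m\le(\kappa^\pm+\eta)x^2,\qquad e_M\le C|x|.$$

Both sides of (6) are continuous under uniform convergence of functions whose derivatives converge boundedly almost everywhere. It therefore suffices to treat polygons with generic vertex heights. By Fubini's theorem, we may assume that no side is horizontal, that $g$ is integrable along the polygon, and that the graphs of Lemma 2 are met only at a null set of times.

By (1), $F_c\ge-g(1-\sigma\dot x)$ almost everywhere. On a compact interval where $x\ne0$, let $M\to\infty$ in (5). Dominated convergence gives
$$\int F_c\,dt\ge-[m]-C\int|x||\dot x|\,dt .$$
Since $m=O(x^2)$, this extends up to the finitely many zeros of $x$. Adding the inequalities and using the bounds on $m$ proves (6). ∎

## Appendix A

Here $x,v\in\mathbf R^3$, $T=[-1,1]$, $\ell=0$, and both end-points are fixed. We consider rational polynomials $L$ such that $L-|v|^2$ is divisible by $x_1|v|^4$. Along the zero arc, they have the same second variation and excess function as $|v|^2$.

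Call $L$ *stable* if $J(x)\ge\frac1{10}\int|\dot x|^2$ for all arcs of small norm. Call it *unstable* if $J(x)<-\frac1{10}\int|\dot x|^2$ for some arcs of arbitrarily small norm.

**Theorem A1.** *No recursively enumerable set of such Lagrangians contains all the stable ones and none of the unstable ones.*

By the negative solution of Hilbert's tenth problem [14], the systems

$$Q_l(a):=\sum_{i,j=1}^mq^l_{ij}a_ia_j=c_l\qquad(q^l_{ij}=q^l_{ji},\ c_l\in\mathbf Z)\tag{A1}$$

that have no integer solution do not form a recursively enumerable set. To reach this form, name the products, homogenize with a variable whose square is one, and multiply by two. We construct from (A1) a Lagrangian that is unstable if the system is solvable and stable otherwise.

Related undecidability results concern Lyapunov stability [15] and elementary functions of one variable [16]. The digit coding below is standard in Diophantine theory [14]. Write $\langle\cdot\rangle$ for the distance to $\mathbf Z$.

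**Lemma A1.** *From (A1) one can compute $P_1,\dots,P_n\in\mathbf Q[s,s^{-1}]$ and integers $k_j\ge1$ such that $\Delta(s):=\max_js^{k_j}\langle P_j(s)\rangle$ has the following behavior as $s\to\infty$. If (A1) is solvable, then $\liminf\Delta=0$. Otherwise $\Delta\to\infty$.*

**Proof.** Let $\mathcal I$ denote integration from $0$ to $s$. Put
$$d_i:=2^i,\qquad C_l:=\sum_{i\le j}q^l_{ij}s^{4(d_i+d_j-1)},\qquad A_l:=2\mathcal IC_l .$$
Choose positive integers $h>6+\max\deg A_l$ and $e>2h+4d_{m+1}+10$. The pairs $(P_j,k_j)$ are
$$(s/N,\ e+4d_1-1),\quad(\mathcal Is^{e+4d_i},\ 4d_i-1),\quad(\mathcal Is^{2e},\ h),\quad(\mathcal I(s^{2e}A_l)-c_ls^{-4},\ 5),$$
where $1\le i\le m$ and $N$ is a common denominator of all the primitives, including the $A_l$.

Let $s=B+B^{-e}\alpha$, with $B$ a large multiple of $N$ and $\alpha$ bounded. Put $\beta:=B^{-4}$ and $Y:=B^e\alpha+e\alpha^2/B$. By Taylor's formula, the last three types are congruent modulo one to
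$$\alpha\beta^{-d_i}+O(B^{4d_i-e}),\qquad Y+O(B^{-e}),\qquad A_l(B)Y+C_l(B)\alpha^2-c_l\beta+O(B^{h-e}).$$
Here $A_l(B)$ is an integer. The sums $d_i+d_j$ with $i\le j$ are distinct. Consequently, for integers $a_i=O(B)$,

$$\alpha=\sum_{i=1}^ma_i\beta^{d_i}+O(B\beta^{d_{m+1}})\ \Longrightarrow\ C_l(B)\alpha^2\equiv\beta Q_l(a)+O(B^{-6})\pmod1.\tag{A2}$$

If $a$ solves (A1), take $\alpha=\sum a_i\beta^{d_i}+O(B^{-e})$, with the correction chosen to make $\mathcal Is^{2e}$ an integer. Then $\Delta(s)\to0$ as $B\to\infty$.

Conversely, suppose that $\Delta$ is bounded along a sequence tending to infinity. The first pair gives the above form of $s$, with $\alpha=O(B\beta^{d_1})$. The second type, applied successively for $i=1,\dots,m$, gives the hypothesis of (A2). The last two types then give $\langle\beta(Q_l(a)-c_l)\rangle=O(B^{-5})$. Since $Q_l(a)-c_l$ is an integer of size $O(B^2)$, it vanishes for large $B$. ∎

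**Proof of Theorem A1.** *Construction.* Put $P_0:=0$ and $k_0:=\max k_j$. Let $S$ be a positive integer power of $s$ with $P_j=o(S)$ for all $j$. Choose distinct rational unit vectors $u_0,\dots,u_n$ in the open upper half-plane, and put $o_+:=(0,0)$ and $o_-:=(\frac12,0)$. For $\zeta\in\mathbf R^2$ and $w=(w_1,\hat w)\in\mathbf R\times\mathbf R^2$, define

$$g_j:=|\zeta-(2S+P_j+\tfrac12)u_j|^2-(\tfrac12-s^{-k_j})^2,$$
$$\psi_+:=S^{-2n-4}\zeta_2\prod_{j=0}^ng_j,\qquad\psi_-:=-S^{-2n-4}\zeta_2,$$
$$\Pi:=(|w|^2-1)^2+\prod_\pm\big\{((\zeta-o_\pm)\cdot\hat w)^2+(w_1^2-\psi_\pm)^2\big\},$$
$$G:=1-\tau^2-8(|\zeta|^2/S^2-4-\tau)^2,\qquad\Lambda:=|w|^{2p}(s^M\Pi-2G).$$

Let $p$ exceed by five the degree of $s^M\Pi-2G$ in $\zeta$. Choose $M$ large, and then an even $r$ much larger. All requirements on them below compare exponents, so they can be met effectively. With $x=(x_1,\hat x)$, set
$$L:=|v|^2+x_1^{2-3r}\Lambda,\qquad s=x_1^{-2},\quad\tau=tx_1^{-3r},\quad\zeta=3S^2x_1^{-2r}\hat x,\quad w=x_1^rv .$$
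Every monomial of $L-|v|^2$ contains $x_1$ to a power at least $r-C$, with $C$ independent of $r$. Thus $L$ has the required form.

Suppose that $|x_1|=\epsilon(1+O(\epsilon^{2r-1}))$. We may then *freeze* $x_1$ at $\epsilon$ in these substitutions. For bounded $\tau$, $w$ and $\zeta/S$, this changes $\Pi$, $G$ and $\Lambda$ by $O(\epsilon^r)$. The frozen variables satisfy $d\zeta/d\tau=3S^2\hat w$.

Put $\Theta:=|\zeta|$ for $\zeta_2\ge0$, and $\Theta:=|\zeta-o_-|+\frac12$ for $\zeta_2<0$. Modulo one, $\Theta$ is $C^1$ on $|\zeta|>1$. Its level curves are spirals made of half-circles, whose radii increase by one at each turn.

*Solvable systems.* Take $s=\epsilon^{-2}\to\infty$ with $\Delta(s)<1$. The spiral $\Theta\equiv2S$ misses all the discs $g_j<0$. On its part with $S\le|\zeta|\le3S$, let $\psi:=\psi_\pm$ where $\pm\zeta_2\ge0$. Then $0\le\psi=o(1)$.

For $-1\le\tau\le1$, follow the spiral outwards with $|\hat w|^2=1-\psi$, $w_1^2=\psi$ and $|\zeta(0)|=2S$. Then $\Pi=0$. A turn at radius $\rho$ has length $2\pi\rho+O(1)$, so $|\zeta|^2/S^2=4+3\tau/\pi+o(1)$.

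With $x_1(0)=\epsilon$, this defines $x$ on $|t|\le\epsilon^{3r}$, where $x_1=\epsilon+O(\epsilon^{2r})$. Extend it affinely to zero at $\pm1$. Then $\int|\dot x|^2=(2+o(1))\epsilon^2$, and
$$\epsilon^{-2}J(x)\to2-2\Big\{\frac43-\frac{16}3\Big(1-\frac3\pi\Big)^2\Big\}<-\frac12 .$$
Hence $L$ is unstable.

*Unsolvable systems.* Suppose that a sequence of arcs with $\|x\|\to0$ satisfies $J(x)<\frac1{10}\int|\dot x|^2$. Note that $\Lambda\ge-(2+o(1))G_+$ and $|w|\le2+\Lambda_+$. Define
$$\epsilon:=\max\{|x_1(t)|:|t|\le x_1(t)^{3r}\}>0,\qquad I:=[-\epsilon^{3r},\epsilon^{3r}].$$
The negative part of $L-|v|^2$ is supported in $I$ and is at most $3|t|^{2/(3r)-1}$. Its integral is therefore $O(\epsilon^2)$, and so is that of the positive part.

On the part of $I$ where $\epsilon/2\le|x_1|\le2\epsilon$, it follows that $\int|\dot x|=O(\epsilon^{2r})$. By continuity, this part is all of $I$. We may thus freeze $x_1$, and $\int_{-1}^1\Lambda_+\,d\tau=O(1)$.

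Call a time *good* if $\Pi\le\epsilon^M$ before freezing, and put $\delta:=S^{-2}s^{-k_0-1}$. At the other times, $\Lambda\ge\frac12s^{M/2}|w|^{2p}$. By Hölder's inequality, $\zeta$ travels at those times a total length $O(S^2s^{-M/(4p)})\le\delta$.

At a good time with $S\le|\zeta|\le3S$, one of the two signs satisfies
$$|(\zeta-o_\pm)\cdot\hat w|\le\delta,\qquad S^{2n+4}\psi_\pm\ge-\delta .$$
The discs lie at distances of order $S$ from each other and from the axis. Hence $\pm\zeta_2\ge-\delta$, and $g_j\ge-\delta$ for all $j$. The directions of $\zeta-o_+$ and $\zeta-o_-$ differ by $O(|\zeta_2|)$, so $\nabla\Theta\cdot\hat w=O(\delta)$.

Suppose that $\zeta$ crosses the annulus $\big||\zeta|^2/S^2-4\big|\le\eta$, for a fixed small $\eta>0$. During the crossing, a continuous lift of $\Theta$ stays within $O(s^{-k_0-1})$ of a constant $\Theta_0$, and each disc is penetrated to depth at most $O(\delta)$.

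This lift equals $|\zeta|-\arg\zeta/(2\pi)+O(1)$. The path therefore meets the ray through $u_j$ at every radius of $\Theta_0+\mathbf Z$ near the $j$th disc, up to an error $O(s^{-k_0-1})$. It follows that
$$\langle\Theta_0-2S-P_j\rangle\le2s^{-k_j}\qquad(0\le j\le n).$$
Subtracting the case $j=0$ gives $\Delta(s)\le4$, which contradicts Lemma A1 for large $s$.

Thus $|\zeta|^2/S^2$ stays below $4+o(1)$ or above $4-o(1)$ throughout $I$. In either case,
$$\int_{-1}^1G_+\,d\tau\le\int_0^1(1-\tau^2)\,d\tau+\int_0^1(1-9\tau^2)_+\,d\tau+o(1)=\frac89+o(1).$$
Since $\int|\dot x|^2\ge2x_1(0)^2=(2+o(1))\epsilon^2$, we obtain $J(x)\ge(\frac19-o(1))\int|\dot x|^2$. This is a contradiction, so $L$ is stable. ∎
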